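\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}

\title{The optimal exponent for estimating a bounded non-decreasing preferential attachment function from the in-degrees of one snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preferential attachment function of a growing network can be estimated from the in-degrees of a single snapshot. We determine how accurately this can be done in the Simple Growth model of Pham, Sheridan and Shimodaira, when the node rate is a known constant and the attachment function is positive, bounded and non-decreasing. For the ratio of the attachment values at two fixed consecutive degrees, the local minimax error after $T$ steps decays with exponent $\min\{1/2,1-\rho\}$. Here $\rho$ is the real part of the second root of the Malthusian equation divided by the first root. The simple baseline estimator attains this exponent, and no function of the in-degrees improves on it. When the growth history is observed, the error is $O(T^{-1/2})$ whatever the value of $\rho$. Attachment functions with only two values bring $\rho$ arbitrarily close to $1$, so losing the history can reduce the exponent from $1/2$ to almost zero.
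\end{abstract}

\section{Introduction}

Under preferential attachment (PA), a new edge selects a node of degree $k$ with probability proportional to a weight $A_k$. The function $k\mapsto A_k$ describes how a network grows, yet many networks are recorded only once. Pham, Sheridan and Shimodaira~\cite{pham} showed how to estimate it from such a snapshot. Their baseline method divides the number of nodes of in-degree above $k$ by the number of in-degree exactly $k$, and their PAFit-oneshot method corrects this ratio at large $k$. Their analysis gives an accuracy of $T^{-1/2}\log T$ for the expected degree frequencies after $T$ steps. It uses a concentration assumption, which they expect to hold for every sublinear or linear PA function.

We ask how much accuracy is necessarily lost with the history. Degree counts evolve like an urn, and urns can oscillate on scales far above $\sqrt T$~\cite{janson}. Oscillations disturb the baseline method, but this alone says nothing about other methods. An oscillation leaves a trace at every degree, and a better estimator might measure it and subtract it.

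We make two contributions. First, in Section~\ref{sec:main}, we show that for bounded non-decreasing PA functions and a constant node rate, no such correction can improve the exponent of the local worst-case error. We find the exact exponent near every function in this class. The main step is the lower bound. It couples networks grown with different PA functions so that all their in-degree counts are \emph{exactly equal} at step $T$. The bound applies to every estimator based on in-degrees, including PAFit-oneshot.

Second, in Section~\ref{sec:example}, we show that the exponent can be arbitrarily close to zero at any node rate, while time-resolved data always give the exponent $1/2$. The loss occurs already for $A_1/A_0$, although a positive fraction of the nodes have each of the degrees $0$ and $1$.

\section{Model and Main Results}\label{sec:main}

Sections~\ref{sec:model} and~\ref{sec:exponent} define the model and the exponent. Section~\ref{sec:upper} gives the upper bound, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:related} discusses earlier work. The main symbols are collected in Table~\ref{tab}.

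\begin{table}[h]
\caption{Notation.}\label{tab}
\centering
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$p$, $r=p/(1-p)$&Node rate and its odds\\
$n_j(t)$, $n(t)$&Number of nodes of degree $j$ at step $t$, and the vector of these counts\\
$\mathcal A$&Positive, bounded, non-decreasing PA functions\\
$\NN_\varepsilon(A)$&Members of $\mathcal A$ within uniform distance $\varepsilon$ of $A$\\
$\theta(B)=B_{k+1}/B_k$&Quantity to be estimated\\
$\lambda$&Malthusian parameter\\
$\mu_j$, $\phi_j$&Limiting fractions of nodes of degree $j$ and of degree above $j$\\
$\rho$, $\kappa$&Relative real part of the second root, and the resulting exponent\\ \hline
\end{tabular}
\end{table}

\subsection{The Simple Growth model}\label{sec:model}

We use the Simple Growth (SG) model of~\cite{pham} with a known constant node rate $p\in(0,1)$. The network $G_1$ has two isolated nodes. Each step adds an isolated node with probability $p$ and an edge otherwise. Under the PA function $B$, a node of degree $j$ is the destination of this edge with probability proportional to $B_j$. Degree always means in-degree. We write $\PP_B$ for the law of the process.

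Let $\mathcal A$ be the set of bounded sequences $0<B_0\le B_1\le\cdots$, and let
\[
\NN_\varepsilon(A)=\{B\in\mathcal A:\ \sup_j|B_j-A_j|\le\varepsilon\}.
\]
We thus keep the monotonicity assumption (a) of~\cite{pham}, but do not impose their concentration assumption (b). A PA function matters only up to a constant factor, so we fix $k\ge0$ and estimate $\theta(B)=B_{k+1}/B_k$.

The SG model leaves the sources of edges unspecified. We therefore consider \emph{degree-based} estimators, meaning possibly randomized functions of $n(T)$. They may use knowledge of $p$, $A$ and $\varepsilon$.

\subsection{The exponent of a PA function}\label{sec:exponent}

For $B\in\mathcal A$ and $\re z>0$, put $\phi_j(z)=\prod_{i=0}^jB_i/(z+B_i)$ and $\phi_{-1}(z)=1$. The Malthusian equation is
\begin{equation}\label{eq:malthus}
\widehat m(z):=r\sum_{j\ge0}\phi_j(z)=1.
\end{equation}
On each half-plane $\re z\ge c>0$, the series converges uniformly and is $O(1/|z|)$, so there are finitely many roots. Exactly one root $\lambda$ is positive, and it is simple. Every other root has real part below $\lambda$, because $|\phi_j(z)|<\phi_j(\lambda)$ when $j\ge0$, $\re z\ge\lambda$ and $z\ne\lambda$. Define
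\[
\rho(B)=\sup\{\re z/\lambda:\ \widehat m(z)=1,\ \re z>0,\ z\ne\lambda\},
\qquad \kappa(B)=\min\{1/2,\,1-\rho(B)\},
\]
with $\sup\emptyset=0$. Then $\rho(B)<1$, and the supremum is attained if it is positive.

Write $\phi_j=\phi_j(\lambda)$ and $\mu_j=\phi_{j-1}-\phi_j$. The identity
\begin{equation}\label{eq:identity}
B_j\bigl(\phi_{j-1}(z)-\phi_j(z)\bigr)=z\phi_j(z)
\end{equation}
gives $B_j=\lambda\phi_j/\mu_j$, which is the formula behind the baseline method.

\subsection{The baseline method attains the exponent}\label{sec:upper}

The baseline estimator is $\hat\theta^{\rm base}=\hat A_{k+1}/\hat A_k$, where $\hat A_j=\sum_{i>j}n_i(T)/n_j(T)$. Its analysis rests on the following lemma, proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:lln}
Let $A\in\mathcal A$ and $1-\kappa(A)<b<1$. There is $\varepsilon>0$ such that, for each fixed $j$,
\[
\inf_{B\in\NN_\varepsilon(A)}\PP_B\Bigl(\max_{t\le T}|n_j(t)-p\mu_jt|\le T^b\Bigr)\to1,
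\]
where $\mu_j$ is computed from $B$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $A\in\mathcal A$ and $0<\beta<\kappa(A)$. For all sufficiently small $\varepsilon>0$,
\[
\inf_{B\in\NN_\varepsilon(A)}\PP_B\bigl(|\hat\theta^{\rm base}-\theta(B)|\le T^{-\beta}\bigr)\to1.
\]
If $n(1),\dots,n(T)$ are all observed, there is an estimator whose error is $O(T^{-1/2})$ in probability, uniformly on $\NN_\varepsilon(A)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lln} with $b<1-\beta$. The number of nodes is $pT+O(\sqrt T)$ in probability. Hence $\hat A_j=\phi_j/\mu_j+O(T^{b-1})$ for $j=k,k+1$, with probability tending to one. This proves the first claim.

For the second, let $I_j(t)$ indicate that the step from $t$ to $t+1$ adds an edge to a node of degree $j$. Set
\[
\tilde\theta=\frac{\sum_{t<T}I_{k+1}(t)n_k(t)/t}{\sum_{t<T}I_k(t)n_{k+1}(t)/t}.
\]
The numerator minus $\theta(B)$ times the denominator is a martingale with bounded increments, so it is $O(\sqrt T)$ in probability. By Lemma~\ref{lem:lln} on $T/2\le t\le T$, the compensator of the denominator is at least a constant times $T$ with probability tending to one. The denominator is within $O(\sqrt T)$ of its compensator in probability.
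\end{proof}

\subsection{No degree-based method has a better exponent}\label{sec:lower}

Suppose that $\rho>1/2$. An undetectably small change in the early growth of the network then moves the final degree frequencies by almost $T^{\rho-1}$. A change of similar size in the PA function can move them back. The next lemma says that this cancellation can be made exact at all degrees at once. Its proof is in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:coupling}
Let $A\in\mathcal A$ satisfy $\rho=\rho(A)>1/2$ and $\inf_j(j+1)^2(A_{j+1}-A_j)>0$. Fix $\varepsilon>0$, $\eta\in(0,1/4)$ and an integer $M\ge1$. For large $T$, there are a prior $\Pi_T$ on $\NN_\varepsilon(A)$ and jointly defined random pairs $(B^i,n^i)$, $0\le i\le M$, with these properties.
\begin{enumerate}
\item[(i)] The law of each pair is within total variation distance $o(1)$ of the law of $(B,n(T))$, where $B\sim\Pi_T$ and the network is grown with $B$.
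\item[(ii)] With probability $1-o(1)$, we have $n^0=\dots=n^M$ and $|\theta(B^i)-\theta(B^{i'})|>2T^{\rho-1-\eta}$ for all $i\ne i'$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $A\in\mathcal A$, $\beta>\kappa(A)$ and $\varepsilon>0$. Every sequence of degree-based estimators $\hat\theta_T$ satisfies
\[
\inf_{B\in\NN_\varepsilon(A)}\PP_B\bigl(|\hat\theta_T-\theta(B)|\le T^{-\beta}\bigr)\to0.
\]
\end{theorem}

\begin{proof}
It suffices to bound the infimum by $1/(M+1)+o(1)$ for every fixed $M$.

If $\beta>1/2$, take $B^i_j=A_j(1+3iT^{-\beta}\mathbf 1_{j>k})$ for $0\le i\le M$. The values $\theta(B^i)$ are more than $2T^{-\beta}$ apart. The transition probabilities differ by factors $1+O(T^{-\beta})$, so the laws of the entire histories have relative entropies $O(T^{1-2\beta})=o(1)$. The bound follows from Pinsker's inequality.

Otherwise $\rho(A)>1-\beta\ge1/2$. Put $A'_j=A_j+\varepsilon'j/(j+1)$. For small $\varepsilon'>0$ we have $A'\in\NN_{\varepsilon/2}(A)$, and Hurwitz's theorem gives $\rho(A')>1-\beta$. Apply Lemma~\ref{lem:coupling} to $A'$ and $\varepsilon/2$, with $\eta<\beta-1+\rho(A')$. Evaluate the estimator on each $n^i$ with the same auxiliary randomness. On the event in (ii), it is within $T^{-\beta}$ of at most one $\theta(B^i)$. By (i), its success probability averaged over $\Pi_T$ is at most $1/(M+1)+o(1)$.
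\end{proof}

In particular, a degree-based confidence interval of length at most $T^{-\beta}$, with $\beta>\kappa(A)$, has worst-case coverage tending to zero on every neighbourhood of $A$. Appendix~\ref{app:graph} extends Theorem~\ref{thm:lower} to the whole unlabelled graph, under one source rule that the SG model allows.

\subsection{Related work}\label{sec:related}

Gao, van der Vaart, Castro and van der Hofstad~\cite{gao} introduced the baseline estimator for trees and proved its consistency, using the branching process approach of~\cite{rudas}. Their simulations suggested a square-root rate. For parametric tree models, Gao and van der Vaart~\cite{gaovdv} proved asymptotic normality of the maximum likelihood estimator and, under further conditions, of a snapshot estimator. Wan et al.~\cite{wan} compared the efficiencies of snapshot and history estimators in a linear model by simulation. We know of no earlier lower bound of polynomially larger order than $T^{-1/2}$ for estimating a bounded PA function at a fixed degree.

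The threshold $\rho=1/2$ is classical for fluctuations of urns and branching processes~\cite{athreya,janson,iksanov}, and the example below is a relative of the cyclic urn. Lemma~\ref{lem:lln} is a locally uniform estimate of this familiar kind. The new part is Theorem~\ref{thm:lower}, which concerns all degree-based estimators.

Its proof borrows the random time change of Kurtz~\cite{kurtz}, the differentiation of event times used in perturbation analysis~\cite{glasserman}, and the displacement of Poisson points~\cite{carlen}. We invert a random map in dimension of order $\log T$ by combining a pointwise Sobolev inequality, as in~\cite{hajlasz}, with the maximal inequality of Stein and Str\"omberg~\cite{stein}.

\section{Two-valued PA functions make the exponent arbitrarily small}\label{sec:example}

For uniform attachment, $B_j=1$, Eq.~\eqref{eq:malthus} reads $r/z=1$, so $\kappa=1/2$. A single upward step in the PA function can change this.

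\begin{corollary}\label{cor}
Fix $p\in(0,1)$ and an integer $k_0\ge6$. Let $A_j=1$ for $j<k_0$ and $A_j=L$ for $j\ge k_0$. Then
\[
\lim_{L\to\infty}\kappa(A)=1-\cos\frac{2\pi}{k_0+1}<\frac12 .
\]
Consequently, for every $\beta>0$ there is a two-valued $A\in\mathcal A$ for which the conclusion of Theorem~\ref{thm:lower} holds for every $\varepsilon>0$ and every fixed $k$.
\end{corollary}

\begin{proof}
Summing two geometric series gives $\widehat m(z)=(r/z)\bigl(1+(L-1)(1+z)^{-k_0}\bigr)$. Thus Eq.~\eqref{eq:malthus} becomes
\[
(z-r)(1+z)^{k_0}=r(L-1).
\]
Put $R=(r(L-1))^{1/(k_0+1)}$ and $z=Rx$. The equation is $(x-r/R)(x+1/R)^{k_0}=1$, whose roots converge to the $(k_0+1)$st roots of unity as $L\to\infty$. Hence $\lambda/R\to1$ and $\rho(A)\to\cos(2\pi/(k_0+1))$. For the last claim, take $k_0$ and then $L$ large.
\end{proof}

The limiting exponent is about $0.38$ for $k_0=6$ and about $0.05$ for $k_0=19$. In both cases the history gives the rate $T^{-1/2}$.

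\section{Conclusion}

For a known constant node rate and a positive, bounded, non-decreasing PA function, the in-degrees of one snapshot determine a fixed ratio of consecutive attachment values with local minimax exponent $\min\{1/2,1-\rho\}$. The uncorrected baseline method already attains it.

Three questions remain. First, we identify the exponent only, and the bound is a worst-case one: the difficult PA functions vary with $T$. The exact order of the error is not settled here. Second, our estimates use boundedness throughout, and we have not proved the formula for unbounded sublinear functions such as $\max(k,1)^\alpha$. Third, under particular known source rules the edges carry information about the ages of nodes. It would be useful to know which rules restore the square-root rate.

\appendix

\section{Linear estimates and proof of Lemma~\ref{lem:lln}}\label{app:linear}

\subsection{Continuous time}

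Let $Y_0,Y_1,\dots$ be independent Poisson processes of rate $1+r$ on $(0,\infty)$. Mark each point independently ``node'' with probability $p$ and ``edge'' otherwise. Write $\omega$ for the marked collection. Let $X_j(s)$ count the nodes of degree $j$ at time $s$, starting from two nodes of degree $0$, and put
\[
F_j(s)=B_jX_j(s),\qquad U_j(s)=\int_0^sF_j(u)\,du.
\]
When $U_j$ reaches a point of $Y_j$, we say that degree $j$ \emph{fires}. According to the mark, either a node of degree $0$ is added or a node moves from degree $j$ to $j+1$. These events have rates $rF_j$ and $F_j$. If $\tau_t$ is the time of firing number $t-1$, then $n(t)=X(\tau_t)$ has the SG law. We write $\tau=\tau_T$.

Let $\ee_j$ denote the unit vectors of $\ell^1$. The drift of $F$ is $\LL F$, where
\[
(\LL y)_j=B_j(y_{j-1}-y_j)\quad(j\ge0),\qquad y_{-1}:=r\sum_{i\ge0}y_i.
\]
This operator is bounded on $\ell^1$, the semigroup $e^{s\LL}$ is positive, and $\LL\phi=\lambda\phi$. With $\nu_j(s)=e^{\lambda s}\phi_j$, it follows that $\EE F_j(s)\le C\nu_j(s)$.

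Fix $A\in\mathcal A$ and $b$ with $\max\{1/2,\rho(A)\}<b<1$. Put $q=1/b\in(1,2)$. Constants below are uniform over $B$ in a small neighbourhood of $A$. On such a neighbourhood, $\phi_{j+1}/\phi_j$ is bounded away from $0$ and $1$.

\begin{lemma}\label{lem:semigroup}
There is $\varepsilon>0$ such that the following holds for all $B\in\NN_\varepsilon(A)$. There is a linear functional $h$ with $C^{-1}\le h(\ee_i)\le C$ and $h\circ\LL=\lambda h$, for which the matrix defined by $D(s)y=e^{s\LL}y-h(y)\nu(s)$ satisfies
\begin{equation}\label{eq:D}
\sum_i|D_{ji}(s)|\,\phi_i^b\le C\nu_j(s)^b,\qquad
\sum_i|D_{ji}(s)|^q\phi_i\le C\nu_j(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $P(s)$ be the semigroup obtained by setting $y_{-1}=0$ in $\LL$. It is substochastic and $P(s)\phi\le\nu(s)$. Also, $P_{ji}(s)$ is $B_j/B_i$ times the transition probability from $i$ to $j$ of a pure birth process with rates $B$. Hence $m_i(s)=r\sum_jP_{ji}(s)$ lies between two positive constants.

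Let $g_j$ be the density of a sum of independent exponential variables with rates $B_0,\dots,B_j$. Its Laplace transform is $\phi_j(z)$. The function $m=r\sum_jg_j=B_0m_0$ is bounded and has transform $\widehat m$. Duhamel's formula gives
\[
(e^{s\LL}\ee_i)_j=P_{ji}(s)+(I_i*g_j)(s),\qquad I_i=m_i+\bar m*m_i,\qquad \bar m=\sum_{n\ge1}m^{*n}.
\]

As $\sup_j|B_j-A_j|\to0$, the transforms $\widehat m$ converge uniformly on each half-plane $\re z\ge c>0$, and they are uniformly $O(1/|z|)$ there. By Hurwitz's theorem, for small $\varepsilon$ the only zero of $1-\widehat m$ in $\re z\ge b\lambda$ is $\lambda$, and $|1-\widehat m|$ is uniformly bounded below on $\re z=b\lambda$. The transform of $\bar m-m$ is $\widehat m^2/(1-\widehat m)$, which is $O(|z|^{-2})$ at infinity. Moving the inversion contour to that line gives
\[
\bar m(s)=c_0e^{\lambda s}+O(e^{b\lambda s}),\qquad c_0=-1/\widehat m'(\lambda).
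\]
Therefore $I_i(s)=h(\ee_i)e^{\lambda s}+O(e^{b\lambda s})$, where $h(\ee_i)=c_0\int_0^\infty e^{-\lambda u}m_i(u)\,du$. This also holds for $s<0$ if we put $I_i=0$ there.

The inequality $1+bx\ge(1+x)^b$ gives $\phi_j(b\lambda)\le\phi_j^b$. Convolving with $g_j$ thus yields
\[
|D_{ji}(s)|\le P_{ji}(s)+C\nu_j(s)^b.
\]
Now~\eqref{eq:D} follows from Jensen's inequality and $P_{ji}^q\le P_{ji}$. Finally, $h(y)$ is the limit of $(e^{s\LL}y)_0/\nu_0(s)$, so $h\circ\LL=\lambda h$.
\end{proof}

\subsection{Adding noise}

Put $S=\lambda^{-1}\log T+\log\log T$. We write $x\lesssim y$ for $x\le C(\log T)^Cy$, and ``w.h.p.'' for ``with probability tending to one''. The norm $\|\cdot\|_q$ is that of $L^q(\PP)$. We write $\Err(a)$ for any process $R$ such that
\[
\Bigl\|\sup_{u\le s}|R_j(u)|\Bigr\|_q\lesssim a\,\nu_j(s)^b\qquad(j\ge0,\ s\le S).
\]
Let $\Delta_\ell F$ be the jump of $F$ at a firing $\ell$.

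\begin{lemma}\label{lem:noise}
Let $\KK$ be the compensated sum of the jumps $x_\ell\Delta_\ell F$. Here the weights are predictable, may depend on the degree that fires, and satisfy $|x_\ell|\lesssim a$ up to time $S$. Suppose that
\[
dZ=(\LL Z+J)\,ds+d\KK,\qquad \|Z_j(0)\|_q\lesssim a\phi_j^b,\qquad \|J_j(s)\|_q\lesssim a\nu_j(s)^b.
\]
The terms $Z(0)$ and $J$ need not be adapted. Then $Z=W_Z\nu+\Err(a)$ for a scalar random variable $W_Z$ with $\|W_Z\|_q\lesssim a$.
\end{lemma}

\begin{proof}
We may take $a=1$. Write $d\Xi=J\,du+d\KK$ and $W_Z=h(Z(0))+\int_0^Se^{-\lambda u}h(d\Xi)$. Pathwise,
\[
Z(s)-W_Z\nu(s)=D(s)Z(0)+\int_0^sD(s-u)\,d\Xi-\nu(s)\int_s^Se^{-\lambda u}h(d\Xi).
\]
In the first two terms, $Z(0)$ and $J$ contribute $\lesssim\nu_j(s)^b$ to the $L^q$ norm of coordinate $j$, by Minkowski's inequality and~\eqref{eq:D}.

Since $1<q<2$, the Burkholder--Davis--Gundy inequality bounds the $q$th moment of the supremum of a compensated jump martingale by $C\,\EE\sum|\text{jump}|^q$. Each jump of $F$ is bounded and changes at most two coordinates. Coordinate $i$ changes at expected rate at most $C\nu_i(u)$. The martingale part of the second term therefore has $q$th moment
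\[
\lesssim\int_0^s\sum_i|D_{ji}(s-u)|^q\nu_i(u)\,du\lesssim\nu_j(s).
\]
The same inequalities bound the last integral by $\lesssim e^{-(1-b)\lambda s}$ in $L^q$. This suffices because $\phi_j\le\phi_j^b$, and it also bounds $W_Z$.

We have proved the estimate at each fixed time. The process $R=Z-W_Z\nu$ satisfies the same equation as $Z$, so
\[
\sup_{u\le s}|R_j(u)|\le|R_j(0)|+\int_0^s|(\LL R+J)_j|\,du+\sup_{u\le s}|\KK_j(u)|.
\]
Each term is $\lesssim\nu_j(s)^b$ in $L^q$.
\end{proof}

Apply the lemma to $F$, and then integrate in time. With $W=\lambda^{-1}e^{-\lambda S}h(F(S))>0$, we obtain
\begin{equation}\label{eq:FU}
F=\lambda W\nu+\Err(1),\qquad U=W\nu+\Err(1),\qquad\|W\|_q\lesssim1.
\end{equation}

The variables $\log W$ are tight, uniformly in $B$ and $T$. To see this, let $N(s)$ be the number of nodes. The process $h(F)$ is comparable to $N$, has drift $\lambda h(F)$, and makes bounded jumps at rate $O(N)$. Thus $\log h(F(s))-\lambda s$ has drift and predictable quadratic variation $O(1/N(s))$ per unit time. Moreover, $\EE\int_0^\infty ds/N(s)\le\sum_{n\ge2}(rB_0n^2)^{-1}$.

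Let $t(s)$ be the current step. We have $t(s)+1=\sum_j(j+1)X_j(s)$ and $\sum_j(j+1)\mu_j=1/p$. By~\eqref{eq:FU}, for fixed $j$, w.h.p.
\begin{equation}\label{eq:steps}
\sup_{s\le S}\Bigl(|X_j(s)-We^{\lambda s}\mu_j|+|p\,t(s)-We^{\lambda s}|\Bigr)\lesssim T^b.
\end{equation}
In particular, $\tau_T$ and $\tau_{2T}$ are $\lambda^{-1}\log T+O(1)$ in probability. Lemma~\ref{lem:lln} follows by using~\eqref{eq:steps} with a slightly smaller $b$. \qed

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

We define a family of PA functions $B(\xi)$ and a family of deformations $\omega^\zeta$ of the Poisson points. For most $\omega$, the map from $\xi$ to the final clock ratios $U_j(\tau)/U_0(\tau)$ turns out to be invertible on most of its domain. We use this to choose $\xi$, for each $\zeta$, so that these ratios stay fixed.

In this appendix $\lambda,\rho,\phi_j,\phi_j(z),g_j$ and $m$ refer to $A$. Put
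\[
\sigma=T^{-\eta},\qquad w=T^{-(1-\rho)\eta/10},\qquad b=\rho+(1-\rho)\eta/20,\qquad\delta=\sigma^\rho T^{\rho-1}.
\]
Let $K$ be the largest $j$ with $T\phi_j\ge T^{\eta/4}$, and put $\epsilon_j=(T\phi_j)^{b-1}$. Then $K\asymp\log T$ and $T\phi_K\asymp T^{\eta/4}$. Each of the ratios
\begin{equation}\label{eq:small}
\frac{\max_{j\le K}\epsilon_j}{w},\qquad
\frac{(\sigma+w\sigma^b)T^{b-1}}{\delta},\qquad
\frac1{T\delta},\qquad
\frac{T^{\rho-1-\eta}}{\delta}
\end{equation}
is bounded by a negative power of $T$ for large $T$.

\subsection{The prior}

For $\xi=(\xi_1,\dots,\xi_K)\in Q=[-w,w]^K$, set $\xi_j=0$ for all other $j$, and define
\[
\phi^\xi_j=c(\xi)(1+\xi_j)\phi_j\quad(j\ge0),\qquad\phi^\xi_{-1}=1,\qquad
B_j(\xi)=\frac{\lambda\phi_j^\xi}{\phi^\xi_{j-1}-\phi^\xi_j}.
\]
The constant $c(\xi)$ is chosen so that $r\sum_{j\ge0}\phi_j^\xi=1$. Thus $B(\xi)$ has Malthusian parameter $\lambda$ and tail fractions $\phi^\xi_j\asymp\phi_j$.

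Since $\phi_{j-1}/\phi_j$ is bounded away from $1$,
\[
|\log B_j(\xi)-\log B_j(\xi')|\le C|\xi-\xi'|_\infty.
\]
Also $B(0)=A$, and $B_j(\xi)=A_j$ for $j>K+1$. The increments of $A$ up to degree $K+2$ are much larger than $w$, so $B(\xi)\in\NN_{Cw}(A)$. Let $\Pi_T$ be the law of $B(\xi)$ for uniform $\xi\in Q$.

Below, $\LL$, $\nu$ and $W$ refer to $B(\xi)$, while $\LL_A$ refers to $A$. The estimates of Appendix~\ref{app:linear} hold uniformly on $Q$.

\subsection{An undetectable deformation}

Choose a root $z$ of~\eqref{eq:malthus} with $\re z=\rho\lambda$. Let $\gamma$ be a deterministic complex number of modulus one, to be fixed later. For $s\ge0$, define
\[
y_j(s)=\re\Bigl(\gamma\int_0^se^{z(s-u)}g_j(u)\,du\Bigr),\qquad
\psi(s)=A_0\re\Bigl(\gamma\int_s^\infty e^{z(s-u)}m(u)\,du\Bigr).
\]
Set both to zero for $s<0$. The function $\psi$ is bounded. Using $\widehat m(z)=1$ and the boundedness of $m$, we have
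\begin{equation}\label{eq:mode}
y'=\LL_Ay+\psi\ee_0,\qquad |y_j(s)|\le(e^{\lambda s}\phi_j)^b,\qquad
\sum_j\bigl|y_j(s)-\re(\gamma e^{zs}\phi_j(z))\bigr|\le C.
\end{equation}

Put $v_0(u)=\int_0^{\lambda^{-1}\log(\sigma u)}\psi(s)\,ds$. Multiply $v_0$ by a fixed smooth cutoff in $u/\sqrt T$ to obtain a function $v$ that equals $v_0$ for $u\le\sqrt T$ and vanishes for $u\ge2\sqrt T$. Both functions vanish for $u\le1/\sigma$, and
\begin{equation}\label{eq:v}
|v_0'|+|v'|\le C\sigma,\qquad |v'(u)|\lesssim1/u,\qquad |v(u)-v_0(u)|\lesssim\sigma u^b.
\end{equation}

For $\zeta\in[0,1]$, obtain $\omega^\zeta$ from $\omega$ by moving the points of $Y_0$, with their marks, along the flow $du/d\zeta=-v(u)$. The moved points form a Poisson process of intensity $(1+r)\varrho(u)$. Here $|\varrho(u)-1|\lesssim1/u$ on $[1/\sigma,2\sqrt T]$, and $\varrho=1$ elsewhere. For each fixed $n>1$, the likelihood ratio of $\omega^\zeta$ with respect to $\omega$ has $n$th moment
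\begin{equation}\label{eq:LR}
\exp\Bigl((1+r)\int\bigl(\varrho^n-1-n(\varrho-1)\bigr)\,du\Bigr)=1+o(1).
\end{equation}
In particular, the two laws are within $o(1)$ in total variation.

\subsection{Differentiating the network}

Run the process with PA function $B(\xi)$ and points $\omega^\zeta$. We identify a firing $\ell$ by its degree and its rank among the points of that degree, and denote its time by $s_\ell$.

\begin{lemma}\label{lem:lip}
Almost surely, $\tau$ and each $U_j(\tau)$ are Lipschitz functions of $(\xi,\zeta)$. Between $(\xi,\zeta)$ and $(\xi',\zeta')$, the logarithms of $\tau$ and of every $s_\ell$ change by at most $C(|\xi-\xi'|_\infty+\sigma|\zeta-\zeta'|)$.
\end{lemma}

\begin{proof}
The first $t-1$ firings have finitely many possible orders. For each order, their times solve a triangular linear system with positive diagonal, and are $C^1$ in $(\xi,\zeta)$. The parameters for which that order occurs, with ties broken arbitrarily, form a closed set. Tied firings belong to different degrees and their effects commute, so the formulas agree on overlaps. Hence $\tau_t$, $U_j(\tau_t)$ and $\min\{s_\ell,\tau_t\}$ are continuous selections from finitely many $C^1$ functions, and are Lipschitz.

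At any fixed parameter, ties have probability zero. By Fubini's theorem, it remains to bound the derivatives in the absence of ties. Let $\partial$ be the derivative in a direction $(\dot\xi,\dot\zeta)$. Put $x_\ell=-\partial s_\ell$, and let $V(s)=\partial U(s)$ with $s$ held fixed. Differentiating the definition of $U$ gives
\begin{equation}\label{eq:V}
V_j(s)=(\partial\log B_j)U_j(s)+\sum_{s_\ell\le s}x_\ell\Delta_\ell F_j.
\end{equation}
Set $\widetilde V=V+\dot\zeta\,v(U_0)\ee_0$. At a firing of degree $j$, the value $U_j(s_\ell)$ equals the corresponding Poisson point. Differentiating this equality gives
\begin{equation}\label{eq:x}
x_\ell=\widetilde V_j(s_\ell-)/F_j(s_\ell-).
\end{equation}

Let $\alpha=C(|\dot\xi|_\infty+\sigma|\dot\zeta|)$. We claim that
\begin{equation}\label{eq:average}
|\widetilde V_j(s)|\le\alpha sF_j(s),\qquad |x_\ell|\le\alpha s_\ell.
\end{equation}
Between firings, $|\widetilde V_j'|\le\alpha F_j$. When a node leaves degree $j$, Eqs.~\eqref{eq:V} and~\eqref{eq:x} multiply $\widetilde V_j$ and $F_j$ by the same non-negative factor. When a node enters degree $j$, they increase by $x_\ell B_j$ and $B_j$, respectively. Each operation preserves~\eqref{eq:average}, so the claim follows by induction. Thus $|\partial\log s_\ell|\le\alpha$, and letting $t\to\infty$ finishes the proof.
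\end{proof}

Compensating the sum in~\eqref{eq:V} and using~\eqref{eq:x} gives
\begin{equation}\label{eq:Vsde}
dV=\bigl(\LL\widetilde V+(\partial\log B)F\bigr)\,ds+d\KK,\qquad
\partial[U(\tau)]=V(\tau-)-x_*F(\tau-).
\end{equation}
Here the product is coordinatewise, $\KK$ has weights $x_\ell$, and $x_*$ is the weight of the firing at $\tau$.

By~\eqref{eq:FU} and~\eqref{eq:steps}, at $(\xi,\zeta)=(0,0)$ we have $|U_0(\tau)-p\phi_0T|\lesssim T^b$ w.h.p. By~\eqref{eq:average}, $|\partial[U_0(\tau)]|\le C\alpha\tau T+C|\dot\zeta|\log T$. Together with Lemma~\ref{lem:lip}, this gives an event $\Omega$ of probability $1-o(1)$ on which
\begin{equation}\label{eq:good}
\tau\le S,\qquad |U_0(\tau)-p\phi_0T|\le T/\log T
\end{equation}
hold for \emph{all} $(\xi,\zeta)\in Q\times[0,1]$.

For $1\le j\le K$, define the random function $f_j^\zeta$ by
\begin{equation}\label{eq:f}
\frac{U_j(\tau)}{U_0(\tau)}=\frac{\phi_j}{\phi_0}\bigl(1+\xi_j+f_j^\zeta(\xi)\bigr).
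\end{equation}
Define also the deterministic quantities
\[
\chi_j=\frac{\phi_j(z)}{\phi_j}-\frac{\phi_0(z)}{\phi_0},\qquad
d_j=\frac{\re\bigl(\gamma(\sigma p\phi_0T)^{z/\lambda}\chi_j\bigr)}{pT},
\]
and the norm $|x|_\phi=\sum_{j=1}^K\phi_j|x_j|$. Note that $|d|_\phi=O(\delta)$.

\begin{lemma}\label{lem:derivative}
Uniformly in $(\xi,\zeta)$ and $1\le j\le K$,
\begin{align}
\EE\bigl[\mathbf 1_\Omega(|f_j^\zeta|+|\nabla_\xi f_j^\zeta|_1)\bigr]&\lesssim\epsilon_j,\label{eq:d1}\\
\EE\bigl[\mathbf 1_\Omega|\partial_\zeta f_j^\zeta|\bigr]&\lesssim\sigma,\label{eq:d2}\\
\EE\bigl[\mathbf 1_\Omega|\partial_\zeta f^\zeta-d|_\phi\bigr]&=o(\delta).\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
We prove the corresponding $L^q$ bounds at $\zeta=0$, on the event that~\eqref{eq:good} holds at the given $\xi$. The flow property, Eq.~\eqref{eq:LR} and H\"older's inequality then give the statement for every $\zeta$.

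Put $R_j=\phi_j^\xi/\phi_0^\xi$ and $\Lambda_j(x)=x_j-R_jx_0$, so that
\[
f_j=\frac{\phi_0\,\Lambda_j(U(\tau))}{\phi_j\,U_0(\tau)}.
\]
The functional $\Lambda_j$ annihilates $\nu$. Applied to a process $\Err(a)$ at time $\tau\le S$, it gives a variable of $L^q$ norm $\lesssim a(T\phi_j)^b$. Thus~\eqref{eq:FU} gives $\|f_j\|_q\lesssim\epsilon_j$. In any derivative of $f_j$, the term $x_*F$ of~\eqref{eq:Vsde} and the derivative of the denominator each contribute $\lesssim\alpha\epsilon_j$.

\emph{Derivatives in $\xi$.} Let $\partial=\partial/\partial\xi_i$. Differentiating $\LL\phi^\xi=\lambda\phi^\xi$ gives
\[
\lambda\,\partial\phi^\xi=\LL\,\partial\phi^\xi+\lambda(\partial\log B)\phi^\xi.
\]
Hence $Z=V-We^{\lambda s}\partial\phi^\xi$ satisfies the hypotheses of Lemma~\ref{lem:noise} with $a=1$ and $J=(\partial\log B)(F-\lambda W\nu)$. It follows that
\[
V=We^{\lambda s}\partial\phi^\xi+W_Z\nu+\Err(1).
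\]
The remaining part of $\partial[\Lambda_j(U(\tau))]$ is $\Lambda_j(V)-(\partial R_j)U_0$. Its main terms cancel, because $\Lambda_j(\partial\phi^\xi)=(\partial R_j)\phi_0^\xi$. Summing over the $K\lesssim1$ directions proves~\eqref{eq:d1}.

\emph{The derivative in $\zeta$.} Since $v(U_0(\tau))=0$, Eq.~\eqref{eq:average} gives
\[
|\partial_\zeta f_j|\lesssim\sigma\,\frac{F_j(\tau-)+U_j(\tau)}{T\phi_j}.
\]
This proves~\eqref{eq:d2}, by~\eqref{eq:FU} and $T\phi_j\ge1$.

For~\eqref{eq:d3}, define the random time $s_0\in\mathbb R$ by $\sigma W\nu_0(s_0)=1$. Then $v_0(W\nu_0(s))=\int_0^{s-s_0}\psi$. Put
\[
Z(s)=V(s)-y(s-s_0)+v_0(W\nu_0(s))\,\ee_0.
\]
By~\eqref{eq:mode} and~\eqref{eq:Vsde}, $dZ=(\LL Z+J)\,ds+d\KK$ with
\[
J=\bigl(v(U_0)-v_0(W\nu_0)\bigr)\LL\ee_0+(\LL-\LL_A)\,y(s-s_0).
\]
The first term is supported on coordinates $0$ and $1$. It is $\lesssim\sigma\nu_j^b$ in $L^q$, by~\eqref{eq:FU} and~\eqref{eq:v}. The second is at most $Cw(\sigma W\nu_j)^b$ in coordinate $j$. The value $Z(0)$ vanishes unless $s_0<0$, and then $|Z_j(0)|\le C\sigma W\phi_j^b$. The weights of $\KK$ are $\lesssim\sigma$. Lemma~\ref{lem:noise} therefore gives
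\[
Z=W_Z\nu+\Err(\sigma+w\sigma^b).
\]
Also $\|v_0(W\nu_0(\tau))\|_q\lesssim1$. By~\eqref{eq:small}, up to an error $o(\delta)$ in the norm $|\cdot|_\phi$,
\[
\partial_\zeta f_j=\frac{\phi_0\,\Lambda_j(y(\tau-s_0))}{\phi_j\,U_0(\tau)}.
\]

By~\eqref{eq:mode}, $y(\tau-s_0)$ is within $O(1)$ in $\ell^1$ of $\re\bigl(\gamma(\sigma W\nu_0(\tau))^{z/\lambda}\phi(z)\bigr)$. By~\eqref{eq:FU} and~\eqref{eq:good}, $W\nu_0(\tau)-p\phi_0T$ is $o(T)$ in $L^q$. The function $x\mapsto x^{z/\lambda}$ is H\"older continuous of order $\rho$ on $(0,\infty)$, so replacing $W\nu_0(\tau)$ by $p\phi_0T$ changes this vector by $o((\sigma T)^\rho)$. Finally, $R_j=(1+O(w))\phi_j/\phi_0$ and $U_0(\tau)=(1+o(1))p\phi_0T$. These substitutions give $d$.
\end{proof}

\subsection{Inverting the clock ratios}

Equation~\eqref{eq:d1} controls the gradient of $f^\zeta$ only on average. This is enough for inversion on most of $Q$. We use the following result of Stein and Str\"omberg~\cite{stein}. If $K\ge2$, $\Phi\in L^1(\mathbb R^K)$, and $\Phi^*(\xi)$ is the supremum of the averages of $|\Phi|$ over axis-parallel cubes centred at $\xi$, then
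\[
\operatorname{vol}\{\Phi^*>a\}\le CK\log K\,\|\Phi\|_{L^1}/a\qquad(a>0),
\]
with an absolute constant $C$.

\begin{lemma}\label{lem:inverse}
Let $f:Q\to\mathbb R^K$ be Lipschitz. Suppose that $\Phi=\sum_j\epsilon_j^{-1}(|f_j|+|\nabla f_j|_1)$ has average at most $\Gamma$ on $Q$, and that $K^9\Gamma\max_{j\le K}\epsilon_j\le w\le1$. As $K\to\infty$, there is a set $Q'\subset Q$ of relative volume $1-o(1)$ on which $|f|_\infty\le w/K^6$ and
\begin{equation}\label{eq:lusin}
|f_j(\xi)-f_j(\xi')|\le K^5\Gamma\epsilon_j|\xi-\xi'|_\infty
\quad\text{whenever }|\xi-\xi'|_\infty\le w/K^4.
\end{equation}
Moreover, $\mathrm{id}+f$ maps $Q'$ injectively into $Q$, with Jacobian determinant uniformly $1+o(1)$.
\end{lemma}

\begin{proof}
Extend $\Phi$ by zero. Let $Q'$ consist of the points of differentiability at distance at least $w/K^2$ from the boundary where $\max\{\Phi,\Phi^*\}\le K^3\Gamma$. Markov's inequality and the maximal inequality show that its relative volume is $1-o(1)$. On $Q'$ we have $|f_j|+|\nabla f_j|_1\le w/K^6$. This gives the claims about the size of $f$, the image and the determinant.

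For~\eqref{eq:lusin}, let $a=|\xi-\xi'|_\infty$, and let $\bar f_j(x)$ be the average of $f_j$ over the cube of radius $Ka$ centred at $x$. All cubes used here lie in $Q$. Differentiating in the radius gives
\[
|f_j(\xi)-\bar f_j(\xi)|\le Ka\,\epsilon_j\Phi^*(\xi),
\]
and likewise at $\xi'$. A cube of radius $Ka$ centred on the segment $[\xi,\xi']$ lies in the cube of radius $(K+1)a$ centred at $\xi$. Differentiating along the segment therefore gives
\[
|\bar f_j(\xi)-\bar f_j(\xi')|\le a(1+1/K)^K\epsilon_j\Phi^*(\xi).
\]
Adding the three bounds proves~\eqref{eq:lusin}. Two points of $Q'$ with the same image are within $2w/K^6$ of each other. They coincide by~\eqref{eq:lusin}, since $K^5\Gamma\epsilon_j<1$.
\end{proof}

\subsection{The coupling}

Put $\zeta_i=i/M$, and let $\Gamma$ be a large enough power of $\log T$. By~\eqref{eq:small}, \eqref{eq:d1} and Markov's inequality, w.h.p. all the maps $f^{\zeta_i}$ satisfy the hypotheses of Lemma~\ref{lem:inverse}. Let $Q'_i$ be the resulting sets. Their images have relative volume $1-o(1)$ in $Q$, by the area formula.

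Draw $u$ uniformly from $Q$, independently of $\omega$. Define $\xi^i\in Q'_i$ by
\begin{equation}\label{eq:match}
\xi^i+f^{\zeta_i}(\xi^i)=u.
\end{equation}
All these points exist w.h.p.; otherwise set them to zero. By the Jacobian bound, each $(\xi^i,\omega)$ is within $o(1)$ in total variation of an independent pair with uniform first component. By~\eqref{eq:LR}, $(\xi^i,\omega^{\zeta_i})$ is within $o(1)$ of the same law. Let $B^i=B(\xi^i)$, and let $n^i$ be the degree counts at step $T$ produced by $(B^i,\omega^{\zeta_i})$. This proves part (i) of Lemma~\ref{lem:coupling}.

\emph{The targets are separated.} Equation~\eqref{eq:match} gives
\[
\xi^0-\xi^i=\int_0^{\zeta_i}\partial_\zeta f^\zeta(\xi^0)\,d\zeta+\bigl(f^{\zeta_i}(\xi^i)-f^{\zeta_i}(\xi^0)\bigr).
\]
W.h.p. $\xi^0\in Q_i'$ and $|\xi^0-\xi^i|_\infty\le2w/K^6$, so~\eqref{eq:lusin} applies to the last term. Using first~\eqref{eq:d2} and then~\eqref{eq:d3}, we obtain w.h.p.
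\begin{equation}\label{eq:shift}
|\xi^0-\xi^i|_\infty\lesssim\sigma,\qquad |\xi^0-\xi^i-\zeta_id|_\phi=o(\delta).
\end{equation}
For the second estimate we used $\sigma\sum_j\phi_j\epsilon_j=O(\sigma T^{b-1})$ and~\eqref{eq:small}.

The function $\log\theta(B(\xi))$ is a fixed smooth function of $\xi_1,\dots,\xi_{k+1}$ and $\sum_j\phi_j\xi_j$. Let $\Theta$ be its differential at $0$, extended to complex vectors. By~\eqref{eq:shift},
\[
\log\theta(B^0)-\log\theta(B^i)=\zeta_i\Theta(d)+o(\delta).
\]
Without the truncation at $K$, the derivative of $\phi_j^\xi$ in the direction $\chi$ is $\phi_j(z)-\phi_j$, because both $z$ and $\lambda$ solve~\eqref{eq:malthus}. By~\eqref{eq:identity}, the derivative of $\log B_j$ is then $(1-z/\lambda)\phi_j(z)/\phi_j$. The truncation costs $o(1)$, since $\sum_j\phi_j|\chi_j|<\infty$. Hence
\[
\Theta(\chi)\longrightarrow\frac{(\lambda-z)^2\,\phi_k(z)}{\lambda\,\phi_k\,(z+A_{k+1})}\ne0.
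\]
Choose $\gamma$ so that $\gamma(\sigma p\phi_0T)^{z/\lambda}\Theta(\chi)$ is positive. Then $\Theta(d)\asymp\delta$. The values $\theta(B^i)$ are therefore w.h.p. at least a constant times $\delta$ apart, which exceeds $2T^{\rho-1-\eta}$.

\emph{The counts are equal.} We first treat the degrees above $K$. Consider process $0$, whose law is within $o(1)$ of a mixture of SG laws. Put $T'=\lceil\sigma^{1/2}T\rceil$. W.h.p. the total firing rate is of order $T$ between steps $T-T'$ and $T+T'$. Thus both $\tau_T-\tau_{T-T'}$ and $\tau_{T+T'}-\tau_T$ are w.h.p. of order $\sigma^{1/2}$.

By~\eqref{eq:FU}, w.h.p. $\sum_{j>K}F_j\lesssim T^{\eta/4}$ up to time $S$. The compensator of the firings of these degrees over $(\tau_{T-T'},\tau_{T+T'}]$ is then $\lesssim T^{-\eta/4}$, so w.h.p. there are none. By Lemma~\ref{lem:lip} and~\eqref{eq:shift}, passing to process $i$ changes $\tau$ and all firing times by relative amounts $\lesssim\sigma$. This is too little to move any firing of a degree above $K$ across $\tau$. Each such degree therefore fires equally often by step $T$ in the two processes.

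Both processes make $T-1$ firings, so the degrees $0,\dots,K$ have the same total number of firings in both. By~\eqref{eq:f} and~\eqref{eq:match}, the two vectors $(U_0(\tau),\dots,U_K(\tau))$ are proportional. One of them is thus at least as large as the other in every coordinate. The deformation preserves the number and order of the marked points of $Y_0$ in $[0,x]$ for $x\ge2\sqrt T$, and does not affect the other $Y_j$. The firing counts of the degrees $0,\dots,K$ are consequently ordered in the same way in every coordinate. Since their totals agree, they agree in every coordinate.

The two processes have therefore used exactly the same marks, and $n^i=n^0$. This proves part (ii). \qed

\section{Observing the whole graph}\label{app:graph}

The SG model allows the rule under which the first node is the source of every edge. Under this rule, Theorem~\ref{thm:lower} also holds for estimators that see the whole unlabelled graph $G_T$. An estimator required to work for every source rule therefore cannot have a better exponent.

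The case $\beta>1/2$ was proved using the entire history. In the other case, note that $G_T$ is determined by $n(T)$ and the degree of the first node. It suffices to make this degree agree in the coupling.

Give the first node its own Poisson processes, one for each degree, and let $X$, $F$ and $U$ refer to the other nodes. The proof of Lemma~\ref{lem:lip} applies unchanged to the enlarged family of clocks. The first node fires at a bounded rate. In the equations for $F$ and $V$, it adds a drift in coordinate $0$ that is bounded by a constant times the bound on the weights, and martingale jumps at a bounded rate. The proof of Lemma~\ref{lem:noise} covers both, and $\EE F\le C\nu$ still holds. The drift of $\log h(F)$ changes by $O(1/N)$. The degree of the first node up to time $S$ is dominated by a Poisson variable of mean $O(\log T)$, which is absorbed in~\eqref{eq:steps}. Thus the estimates of Appendix~\ref{app:coupling} are unchanged.

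Finally, w.h.p. the first node does not fire in $(\tau_{T-T'},\tau_{T+T'}]$. In the last step of the proof we treat its clocks together with those of the degrees above $K$. It then has the same final degree in all $M+1$ networks.

\begin{thebibliography}{99}

\bibitem{athreya}
Athreya, K.~B. \& Karlin, S. (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.}, \textbf{39}, 1801--1817.

\bibitem{carlen}
Carlen, E.~A. \& Pardoux, E. (1990) Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, 63--73. Kluwer.

\bibitem{gaovdv}
Gao, F. \& van der Vaart, A. (2021) Statistical inference in parametric preferential attachment trees. arXiv:2111.00832.

\bibitem{gao}
Gao, F., van der Vaart, A., Castro, R. \& van der Hofstad, R. (2017) Consistent estimation in general sublinear preferential attachment trees. \emph{Electron. J. Statist.}, \textbf{11}, 3979--3999.

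\bibitem{glasserman}
Glasserman, P. (1991) \emph{Gradient Estimation via Perturbation Analysis}. Kluwer.

\bibitem{hajlasz}
Haj{\l}asz, P. (1996) Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, \textbf{5}, 403--415.

\bibitem{iksanov}
Iksanov, A., Kolesko, K. \& Meiners, M. (2024) Asymptotic fluctuations in supercritical Crump--Mode--Jagers processes. \emph{Ann. Probab.}, \textbf{52}, 1538--1606.

\bibitem{janson}
Janson, S. (2004) Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.}, \textbf{110}, 177--245.

\bibitem{kurtz}
Kurtz, T.~G. (1980) Representations of Markov processes as multiparameter time changes. \emph{Ann. Probab.}, \textbf{8}, 682--715.

\bibitem{pham}
Pham, T., Sheridan, P. \& Shimodaira, H. (2021) Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750.

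\bibitem{rudas}
Rudas, A., T\'oth, B. \& Valk\'o, B. (2007) Random trees and general branching processes. \emph{Random Structures Algorithms}, \textbf{31}, 186--202.

\bibitem{stein}
Stein, E.~M. \& Str\"omberg, J.-O. (1983) Behavior of maximal functions in $\mathbb R^n$ for large $n$. \emph{Ark. Mat.}, \textbf{21}, 259--269.

\bibitem{wan}
Wan, P., Wang, T., Davis, R.~A. \& Resnick, S.~I. (2017) Fitting the linear preferential attachment model. \emph{Electron. J. Statist.}, \textbf{11}, 3738--3780.

\end{thebibliography}
\end{document}
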